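\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Scale-invariant Multi-resolution Quantization\\ by Counting Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li proved that there are asymptotically scale-invariant centered
multi-resolution quantizers whose cell size distribution is arbitrarily
close to the log-uniform distribution on $[1/2,1]$. That proof rests on the
key renewal theorem. We give a short, self-contained proof that only counts
the cells of Li's quantizer. The count is monotone and satisfies a two-term
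recursion, which forces it to grow asymptotically linearly, and the whole
cell size distribution can be read off from it. We also shorten the proof of
Li's matching converse for asymptotically scale-invariant multi-resolution
quantizers of finite log-rate, and confirm Li's conjecture that no centered
asymptotically scale-invariant multi-resolution quantizer has exactly the
log-uniform distribution.
\end{abstract}

\section{Introduction}

In multi-resolution quantization, a number that has been stored at one
precision can later be converted to any lower precision, with the same
result as if the original number were still available. The standard example
is the truncation of a binary expansion. Its weakness is that the step size
moves only by factors of $2$, so that a slight cut in the storage budget may
double the error.

Li \cite{li} removed this weakness by cutting intervals in the ratio
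$\alpha:\beta$, where $\alpha+\beta=1$, instead of halving them. For
suitable $\alpha$, the distribution of the cell sizes over a long range of
inputs is then the same at every resolution, up to scaling, and it approaches
a log-uniform distribution as $\alpha\to1/2$. Li's proof follows the cell of
a random input through all resolutions, identifies the logarithm of its
normalized size with the residual life of a renewal process (up to sign),
and applies the key renewal theorem.

Here we prove the same theorem directly. Let $N(L)$ be the number of pieces
left when an interval of length $L$ is cut until no piece is longer than
$1$. There are two observations. First, $N$ is \emph{nondecreasing} and
$N(L)=N(\alpha L)+N(\beta L)$ for $L>1$, from which the convergence of
$N(L)/L$ follows in a few lines. Second, the cell size distribution is given
by an exact formula in $N$. This single limit therefore yields both the
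existence and the shape of the limiting distribution, and its value need not
be known in advance. Beyond calculus, we use only that
$a\mathbb{Z}+b\mathbb{Z}$ is dense in $\mathbb{R}$ when $a/b$ is irrational,
and that pointwise convergence of cdfs to a cdf implies convergence in the
L\'evy metric.

Sections \ref{sec:mrq} and \ref{sec:quant} recall the definitions.
Section \ref{sec:main} contains the main theorem and its entire proof.
Section \ref{sec:converse}, which that proof does not use, treats the
converse and the conjecture.

\subsection{Previous Work}

The main theorem, the quantizer, and the passage from a node of the
quantization tree to an arbitrary long interval (Step 2 below) are due to Li
\cite{li}. The cutting rule is that of Kakutani \cite{kakutani}, and the same
trees occur in Tunstall and Khodak codes \cite{drs}. Tile statistics for such
rules were obtained by Frank and Sadun \cite{fs}, and in much greater
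generality by Smilansky and Solomon \cite{ss}, who use asymptotics for paths
in weighted graphs.

The convergence of $N(L)/L$ is itself classical. Fredman and Knuth \cite{fk}
treated this recursion with the Wiener--Ikehara theorem. Pippenger
\cite{pippenger} gave an elementary treatment, in which a sum of binomial
coefficients is estimated by Stirling's formula and equidistribution modulo
$1$. See \cite{ehopr} for related recursions. Our proof of
Lemma~\ref{lem:count} begins with a device of Erd\H{o}s, Feller and Pollard
\cite{efp}: an average can approach an extreme limit point only if each of
its terms does. In Feller's proof of the non-lattice renewal theorem
\cite[Ch.~XI]{feller}, this device is combined with smoothing, selection of
convergent subsequences of measures and functions, and a classification of
the bounded continuous solutions of a convolution equation. The monotonicity
of $N$ makes these steps unnecessary, and no binomial estimates are needed
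either.

The converse statements are also Li's, as is the use of test functions with
values in $[1,2]$. We replace the long dual computation in \cite{li} by a
single-crossing comparison, a standard method \cite{kn}. The log-uniform
distribution already appears in the extremal stick-breaking sequence of de
Bruijn and Erd\H{o}s \cite{dbe}; see \cite{bbfj} for recent work on that
problem.

\section{Multi-resolution Quantizer}\label{sec:mrq}

We use the definitions of \cite{li}. Write $|S|$ for the Lebesgue measure of
$S$.

\begin{defn}
A \emph{quantizer} is a measurable map $Q:\mathbb{R}\to\mathbb{R}$ with at
most countably many values. Its nonempty level sets are its \emph{cells}. It
is \emph{centered} if it is nondecreasing and sends each cell to its
midpoint. A family of quantizers $\{Q_s\}_{s>0}$ is a \emph{multi-resolution
quantizer (MRQ)} if $Q_t\circ Q_s=Q_t$ whenever $t\ge s$. An MRQ is centered
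if all its members are.
\end{defn}

\begin{defn}
Let $I$ be a bounded interval of positive length. The \emph{cells of $Q$ in
$I$} are the intersections of its cells with $I$. The \emph{cell size cdf}
$F_{Q,I}(z)$ is the fraction of $I$ covered by those of measure at most $z$.
A cdf $F_Q$ is the \emph{asymptotic cell size cdf} of $Q$ if
\begin{equation}\label{eq:uniform}
\lim_{l\to\infty}\ \sup_{|I|\ge l}d_{\mathrm L}(F_{Q,I},F_Q)=0,
\end{equation}
where $d_{\mathrm L}(F,G):=\inf\{\delta>0:F(z-\delta)-\delta\le G(z)\le
F(z+\delta)+\delta\text{ for all }z\}$ is the L\'evy metric.
\end{defn}

\begin{defn}
An MRQ is \emph{asymptotically scale-invariant} if every $F_{Q_s}$ exists
and the cdf $\overline F(z):=F_{Q_s}(zs)$ does not depend on $s$.
\end{defn}

The \emph{log-uniform} cdf $F_*$ is given by $F_*(z)=\log_2(2z)$ for
$1/2\le z\le1$.

\section{Quantities of Interest}\label{sec:quant}

The following quantities are needed only for the converse. Consider an
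asymptotically scale-invariant MRQ, and let $\Gamma$ have cdf $\overline F$,
so that $s\Gamma$ has cdf $F_{Q_s}$. The \emph{log-rate} and the
\emph{R\'enyi entropy rate} of order $p+1$, for $p>0$, are
\begin{equation}\label{eq:rates}
R_0(Q_s)=\log_2\E[(s\Gamma)^{-1}],\qquad
R_{p+1}(Q_s)=-\frac1p\log_2\E[(s\Gamma)^p],
\end{equation}
with the convention $1/0=\infty$. The first measures the number of cells per
unit length. The second measures the $L^p$ error, because a uniform input on
an interval of length $\gamma$, reproduced by the midpoint, has mean $p$-th
power error $(\gamma/2)^p/(p+1)$. If $U$ has cdf $F_*$, then
\begin{equation}\label{eq:moments}
\E[U^{-1}]=\log_2e,\qquad \E[U^p]=\frac{1-2^{-p}}{p}\log_2e .
\end{equation}

\section{Biased Binary Multi-resolution Quantizer}\label{sec:main}

Our goal is the following result, which is \cite[Theorem 8]{li}.

\begin{thm}\label{thm:main}
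Let $\epsilon>0$. Some asymptotically scale-invariant centered MRQ satisfies
\[
\overline F(1/2-\epsilon)=0,\qquad \overline F(1)=1,\qquad
d_{\mathrm L}(\overline F,F_*)<\epsilon .
\]
\end{thm}

Fix an integer $k\ge2$, and put
\[
\alpha:=\frac{k+1}{2k+1},\qquad \beta:=\frac{k}{2k+1}.
\]
Since $k$, $k+1$ and $2k+1$ are pairwise coprime, $\ln\alpha/\ln\beta$ is
irrational. Hence the numbers $\alpha^i\beta^j$, $i,j\in\mathbb{Z}$, are
dense in $(0,\infty)$. Apart from the convention at cell endpoints, the
following is Li's construction.

\begin{defn}
To \emph{split} an interval $[u,v)$ lying on one side of the origin is to
cut it into two such intervals, its \emph{children}, of lengths
$\alpha(v-u)$ and $\beta(v-u)$, the former being nearer the origin. A
\emph{node} is an interval obtained by zero or more splits from
$[0,\alpha^{-n})$ or $[-\alpha^{-n},0)$, for an integer $n\ge0$. Let
$Q_s(x)$ be the midpoint of the longest node that contains $x$ and has length
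at most $s$.
\end{defn}

Each starting interval is a child of the next one on its side. So the nodes
containing $x$ form a chain, infinite in both directions, along which the
length shrinks by a factor $\alpha$ or $\beta$ at each step. The cells of
$Q_s$ are therefore the maximal nodes of length at most $s$, and their
lengths lie in $(\beta s,s]$. For $t\ge s$, each cell of $Q_s$, including its
midpoint, lies in one cell of $Q_t$. Thus $\{Q_s\}$ is a centered MRQ.

Now take an interval of any length $L>0$, and consider the tree obtained by
splitting it indefinitely. Let $N(L)$ be the number of maximal nodes of
length at most $1$ in this tree. Every split adds one piece, so by scaling,
\begin{equation}\label{eq:nodes}
N(L/t)-1=\text{the number of nodes of the tree longer than }t
\qquad(t>0).
\end{equation}
In particular, $N$ is nondecreasing.

\begin{lem}\label{lem:count}
The ratio $f(L):=N(L)/L$ has a finite limit $c$ as $L\to\infty$.
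\end{lem}

\begin{IEEEproof}
For $L>1$ we have $1\le f(L)\le1/\beta$, and the first split gives
\begin{equation}\label{eq:avg}
f(L)=\alpha f(\alpha L)+\beta f(\beta L).
\end{equation}
Let $c:=\liminf_{L\to\infty}f(L)$, and take $L_n\to\infty$ with
$f(L_n)\to c$. Both $f(\alpha L_n)$ and $f(\beta L_n)$ have lower limit at
least $c$, so \eqref{eq:avg} forces both to tend to $c$. By induction,
$f(rL_n)\to c$ for every $r=\alpha^i\beta^j$ with $i,j\ge0$.

Fix $\theta>1$. Choose $r_0<\dots<r_m$ of this form with
$r_h\le\theta r_{h-1}$ and $r_0\le\beta r_m$. (Density provides such numbers
with $i,j\in\mathbb{Z}$; multiply them all by a large power of
$\alpha\beta$.) Fix $n$ so large that $r_0L_n>1$ and
$f(r_hL_n)\le\theta c$ for all $h$. As $N$ is nondecreasing,
\[
f(L)\le\frac{N(r_hL_n)}{r_{h-1}L_n}\le\theta^2c
\qquad\text{for }r_{h-1}L_n\le L\le r_hL_n .
\]
So $f\le\theta^2c$ on $[\beta v,v]$, where $v:=r_mL_n$. By \eqref{eq:avg},
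this bound extends to $[\beta v,v/\alpha]$, then to $[\beta v,v/\alpha^2]$,
and so on. Hence $\limsup_{L\to\infty}f(L)\le\theta^2c$. Let $\theta\to1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: one long node.} In the tree of an interval of length $L>1$,
let $S_L(v)$ be the sum of the lengths of the nodes whose length lies in
$(1,v]$. For $v\ge1$, sum the identity
\[
\ell\,\one\{1<\ell\le v\}
=\one\{\ell>1\}-v\,\one\{\ell>v\}+\int_1^v\one\{\ell>t\}\,\mathrm dt
\]
over the lengths $\ell$ of all nodes. By \eqref{eq:nodes}, the result is
\[
S_L(v)=N(L)-vN(L/v)+\int_1^vN(L/t)\,\mathrm dt .
\]
By Lemma \ref{lem:count}, $N(L/t)/L\to c/t$ uniformly for $t\in[1,v]$. Also
$S_L(v)=0$ for $v\le1$. Thus $S_L(v)/L\to c\ln^+v$ for every $v$, where
$\ln^+v:=\ln\max\{v,1\}$.

Let $G_L(z)$ be the fraction of the interval covered by those of its $N(L)$
final pieces that have length at most $z$. For $z\le1$, these pieces are
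exactly the nodes of length at most $z$ whose parent is longer than $1$.
Hence, as $L\to\infty$,
\begin{equation}\label{eq:limit}
G_L(z)=\frac{\alpha S_L(z/\alpha)+\beta S_L(z/\beta)}{L}
\ \longrightarrow\
G(z):=c\Big(\alpha\ln^+\frac z\alpha+\beta\ln^+\frac z\beta\Big).
\end{equation}
Since $G_L(1)=1$, we get $G(1)=1$, that is,
$1/c=-\alpha\ln\alpha-\beta\ln\beta$. Setting $G(z):=1$ for $z>1$, we obtain
a cdf $G$ with $G_L\to G$ everywhere.

\emph{Step 2: any long interval.} Fix $s$ and $z$, and let $I$ be an interval
so long that $t:=\sqrt{|I|}>s/\beta$. The cells of $Q_t$ that are contained
in $I$ cover all of $I$ except a set of measure at most $2t$. In each such
cell $J$, the cells of $Q_s$ of length at most $zs$ cover the fraction
$G_{|J|/s}(z)$. Since $|J|>\beta t$,
\[
|F_{Q_s,I}(zs)-G(z)|\le\sup_{L>\beta t/s}|G_L(z)-G(z)|+\frac2t .
\]
So along every sequence of intervals with $|I|\to\infty$, the cdfs
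$F_{Q_s,I}$ converge to $G(\cdot/s)$ pointwise, and hence in the L\'evy
metric. This is \eqref{eq:uniform}. The MRQ is therefore asymptotically
scale-invariant, with $\overline F=G$.

Finally, $G(\beta)=0$ and $G(1)=1$. As $k\to\infty$, we have
$\alpha,\beta\to1/2$ and $c\to1/\ln2$, so $G\to F_*$ pointwise by
\eqref{eq:limit}. Any sufficiently large $k$ proves the theorem.
\end{IEEEproof}

\section{Converse Results}\label{sec:converse}

The converse can also be derived from a monotone count. This time each cell
receives a weight between $1$ and $2$, so that dividing a cell cannot lower
the total weight. The statement is \cite[Theorem 10]{li}.

\begin{thm}\label{thm:converse}
If an asymptotically scale-invariant MRQ has finite log-rate, then
$\overline F$ has a density $\bar f$, and
\begin{gather}
\int_0^\infty\frac{1+\one\{\bar f(x)\ge\zeta\bar f(\zeta x)\}}{x}
\big(\bar f(x)-\zeta\bar f(\zeta x)\big)\,\mathrm dx\le0
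\qquad\text{for all }\zeta>1,\label{eq:bd1}\\
\bar f(y)\le\int_0^\infty\frac{1+\one\{x>y\}}{x}\bar f(x)\,\mathrm dx
\qquad\text{for almost all }y>0.\label{eq:bd2}
\end{gather}
\end{thm}

\begin{IEEEproof}
By assumption $\rho:=\E[\Gamma^{-1}]<\infty$, so $\Gamma>0$ almost surely.
We claim that for every Borel function $\varphi:[0,\infty)\to[1,2]$,
\begin{equation}\label{eq:mono}
s\mapsto\E\big[\varphi(s\Gamma)/(s\Gamma)\big]\quad\text{is nonincreasing.}
\end{equation}
When comparing two values of $s$, we may assume that $\varphi$ is Lipschitz:
both expectations are integrals of $\varphi$ against finite measures, and
$\varphi$ can be approximated in $L^1$ of their sum by Lipschitz functions
with values in $[1,2]$.

For $K$ larger than the Lipschitz constant, put
$\varphi_K(x):=\min\{Kx,\varphi(x)\}$. Then
$\varphi_K(x+y)\le\varphi_K(x)+\varphi_K(y)$. Indeed, if $\varphi_K(x)=Kx$ or
$\varphi_K(y)=Ky$, this holds because $\varphi_K$ is $K$-Lipschitz, and
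otherwise the right side is at least $2$. By continuity, the inequality
extends to countable sums. Each cell of a coarser quantizer is a union of
cells of a finer one, so
\[
\frac1{|I|}\sum_{\text{cells }C\text{ of }Q_s\text{ in }I}\varphi_K(|C|)
=\int\min\{K,\varphi(x)/x\}\,\mathrm dF_{Q_s,I}(x)
\]
is nonincreasing in $s$. The integrand is bounded and continuous on
$[0,\infty)$. Letting $|I|\to\infty$ and then $K\to\infty$ proves
\eqref{eq:mono}.

Put $T(y):=\E[\Gamma^{-1}\one\{\Gamma>y\}]$. With
$\varphi(x)=1+\one\{x>1\}$ and $s=1/y$, \eqref{eq:mono} says that
\begin{equation}\label{eq:key}
y\mapsto y\big(\rho+T(y)\big)\quad\text{is nondecreasing.}
\end{equation}
Thus $0\le y(T(y)-T(y'))\le(y'-y)(\rho+T(y'))$ for $0<y<y'$. So $T$ is
locally Lipschitz, $\overline F$ has the density $\bar f(y)=-yT'(y)$, and
$\bar f\le\rho+T$ almost everywhere, which is \eqref{eq:bd2}. For
\eqref{eq:bd1}, compare $s=1$ with $s=1/\zeta$ in \eqref{eq:mono}, taking
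$\varphi(x)=1+\one\{\bar f(x)\ge\zeta\bar f(\zeta x)\}$.
\end{IEEEproof}

The tradeoff between rate and error \cite[Corollary 11]{li} follows from
\eqref{eq:key} by comparison with the log-uniform distribution.

\begin{cor}\label{cor:tradeoff}
If an asymptotically scale-invariant MRQ has finite log-rate, then for all
$s,p>0$,
\begin{equation}\label{eq:tradeoff}
R_0(Q_s)-R_{p+1}(Q_s)\ge
\frac1p\log_2\Big(\frac{1-2^{-p}}{p}(\log_2e)^{p+1}\Big).
\end{equation}
\end{cor}

\begin{IEEEproof}
Let $b:=(\log_2e)/\rho$ and $\Gamma_*:=bU$, and define $T_*$ from $\Gamma_*$
as $T$ was defined from $\Gamma$. Then $T_*=\rho$ on $(0,b/2]$, $T_*=0$ on
$[b,\infty)$, and $y(\rho+T_*(y))=\log_2e$ on $[b/2,b]$. Hence $y(T-T_*)(y)$
is nonpositive on the first of these intervals, nonnegative on the second,
and nondecreasing between them by \eqref{eq:key}. So for some $y_0>0$, we
have $T\le T_*$ to the left of $y_0$ and $T\ge T_*$ to the right.

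Tonelli's theorem gives $(q+1)\int_0^\infty y^qT(y)\,\mathrm dy=\E[\Gamma^q]$
for $q\ge0$, and likewise for $T_*$. Using $q=0$ and $q=p$,
\[
\E[\Gamma^p]-\E[\Gamma_*^p]
=(p+1)\int_0^\infty(y^p-y_0^p)\big(T(y)-T_*(y)\big)\,\mathrm dy\ge0 .
\]
Thus $\rho^p\,\E[\Gamma^p]\ge(\log_2e)^p\,\E[U^p]$, which is
\eqref{eq:tradeoff} by \eqref{eq:rates} and \eqref{eq:moments}.
\end{IEEEproof}

The distributions $G$ of Section \ref{sec:main} are supported in $[1/3,1]$
and converge to $F_*$, so they approach equality in \eqref{eq:tradeoff}. We
finish by showing that $F_*$ itself cannot occur in Theorem \ref{thm:main},
as predicted in \cite[Conjecture 12]{li}. The obstruction is the uniformity
over all intervals required in \eqref{eq:uniform}.

\begin{prop}
No asymptotically scale-invariant centered MRQ has $\overline F=F_*$.
\end{prop}

\begin{IEEEproof}
Suppose that one does. Let $X$ be uniform on $[0,m]$, and let $\Gamma_s$ be
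the length of the cell of $Q_s$ in $[0,m]$ that contains $X$. We first show
that $\Gamma_{2s}/\Gamma_s\to2$ in probability as $m\to\infty$, for each $s$.
The pairs $(\Gamma_s/s,\Gamma_{2s}/s)$ are tight as $m\to\infty$. Let $(A,B)$
be a subsequential limit in distribution. Both $A$ and $B/2$ have cdf $F_*$,
so $1/4\le A/B<1$ almost surely.

For $K\ge2$, put
\[
h_K(r):=\min\{1/r,K\}-2+4\cdot\one\{r\ge1-1/K\}.
\]
Any positive numbers $r_i$ with sum $1$ satisfy $\sum_ir_ih_K(r_i)\ge0$.
This is clear if some $r_i\ge1-1/K$. Otherwise $\sum_i\min\{1,Kr_i\}\ge2$,
whether none, one, or at least two of the $r_i$ reach $1/K$. Apply this to
the proportions in which $Q_s$ divides the cell of $Q_{2s}$ containing $X$.
We get
\[
\E\big[h_K(\Gamma_s/\Gamma_{2s})\,w(\Gamma_{2s}/s)\big]\ge0
\]
for every bounded continuous $w\ge0$. Choose $w$ with $w(x)=2/x-1$ on
$[1,2]$. The integrand is a bounded upper semicontinuous function of the
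pair, so the inequality passes to $(A,B)$. Letting $K\to\infty$ and using
$\E[2/A]=\E[4/B]$,
\[
0\le\E\big[(B/A-2)(2/B-1)\big]=2-\E[B/A].
\]
But $\E[\ln(B/A)]=\ln2$, so equality holds in Jensen's inequality and $B=2A$
almost surely. This proves the claim. Applying it with
$s=1,2,\dots,2^{j-1}$, we obtain for each fixed $j\ge1$ that
\begin{equation}\label{eq:rigid}
\mathbf P\big(|\Gamma_1-2^{-j}\Gamma_{2^j}|\le1/20\big)\to1
\qquad(m\to\infty).
\end{equation}

On the other hand, $F_*$ has density less than $3$. By \eqref{eq:uniform},
there is therefore an $l$ such that, for every interval $J$ with $|J|\ge l$,
the distribution $F_{Q_1,J}$ gives mass at most $1/2$ to each closed interval
of length $1/10$. Fix $j$ with $2^{j-1}>l$. The cell $J$ of $Q_{2^j}$ in
$[0,m]$ containing $X$ is an interval, since the MRQ is centered, and
$|J|\ge l$ with probability tending to $1$. Given $J$, the variable
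$\Gamma_{2^j}=|J|$ is constant, while $\Gamma_1$ has cdf $F_{Q_1,J}$. So the
probability in \eqref{eq:rigid} has upper limit at most $1/2$, a
contradiction.
\end{IEEEproof}

\end{document}
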